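# The Price of Exact Fairness across Time in LP-based Online Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online allocation of several resources to i.i.d. orders when a customer's probability of acceptance may not depend on the time of arrival. We determine the cost of this requirement for every bounded order distribution, without nondegeneracy or smoothness assumptions. An explicit function $H(\epsilon)$ of the dual linear program gives, up to a factor $O(\log(1/\epsilon))$, the horizon at which a fair policy can come within $\epsilon$ per period of the unconstrained fluid optimum.

The optimal regret is $\Theta(\log T)$ for typical finite distributions and $\Theta(T^{1/3})$ for regular continuous ones, and every exponent in $(0,1/2]$ occurs. The lower bounds need fairness only on average over histories, while the matching policies are fair after every history. For unknown distributions, a single policy with $2T$ past samples is exactly fair in the first sense and attains these rates up to logarithmic factors.

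## 1 Introduction

Appointments, vaccines and seats are often rationed by algorithms that answer each request on the spot. A basic demand on such an algorithm is that two people with the same request have the same chance of being served, whenever they arrive.

Chen, Li and Ye (2021) brought this demand into online linear programming (LP). They consider finitely many customer types under a nondegeneracy condition. Over $T$ periods, they bound by $O(\log T)$ the summed squared distance between the online acceptance probabilities and the analytic center of the fluid LP. Such a bound on a total still allows particular customers, notably the last ones, to be treated very differently from the rest.

For example, suppose a clinic has $T/2$ slots for $T$ patients, whose benefits from treatment are independent and uniform on $[0,1]$.

- **Fixed threshold.** Admit benefits above $1/2$ while slots last. The loss is of order $\sqrt T$. A patient with benefit $0.9$ is certain to be admitted on arriving first, but has only an even chance on arriving last.
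- **Re-solving.** With $B$ slots and $s$ patients left, admit benefits above $1-B/s$. The loss falls to $O(\log T)$. However, $B/s$ is a martingale ending in $\{0,1\}$, so the last patient is admitted with probability $1/2$ regardless of benefit.

How much must the clinic give up to make arrival time irrelevant? The answer is $\Theta(T^{1/3})$, and it follows from a formula that applies to every instance.

### 1.1 Overview of Contributions

We call a policy *fair* if each order has the same acceptance probability in every period. We call it *strongly fair* if this remains true for all future periods after any history. Like Chen, Li and Ye, we measure regret against the fluid LP with no fairness constraint.

- Theorems 1 and 2 characterize the optimal fair regret for every distribution and any number of resources. The two notions of fairness have the same price up to a logarithm in general, and up to constants in every row of Table 1.
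- Theorem 3 achieves exact fairness from samples and adapts to the instance.
- Proposition 1 makes the analytic-center allocation strongly fair while keeping its cumulative unfairness at $O(\log T)$.

| Distribution | Regret without fairness | Optimal fair regret |
|---|---|---|
| Finite support, nondegenerate | $O(1)$ | $\Theta(\log T)$, under a mild condition |
| Regular continuous | $O(\log T)$ | $\Theta(T^{1/3})$ |
| Dual growth of order $\kappa>1$ | depends on $\kappa$ | $\Theta(T^{(\kappa-1)/(2\kappa-1)})$ |
| Worst case | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

*Table 1. The precise hypotheses are in Corollary 1.*

### 1.2 Related Work

**Literature on individual fairness.** Dwork et al. (2012) formalized individual fairness, and Gupta and Kamble (2021) studied it over time. Buchbinder, Jain and Singh (2014) equalize selection probabilities across positions in the secretary problem. Our weaker notion is the i.i.d., many-unit form of the conditions of Arsenis and Kleinberg (2022). For a single item, they compute optimal fair stopping rules and prove constant competitive ratios, including from samples.

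**Literature on fair operations research.** For one resource and unit demands, the scheme of Alaei (2014) gives a fair policy with $O(\sqrt T)$ regret. Aminian, Niazadeh and Nuti (2026) study stationary contention resolution schemes. En et al. (2026) obtain $O(\sqrt T)$ regret under Lipschitz fairness within batches. Jaillet, Podimata and Zhou (2024) require nearby customers to receive the same outcome with high probability, and preserve the regret of several classical heuristics. To our knowledge, the optimal regret under exact fairness across time was open even for the clinic example.

**Literature on LP-based revenue management.** Without fairness, finite distributions admit bounded regret against the fluid LP under nondegeneracy (Jasin and Kumar, 2012). In general they admit bounded regret against the hindsight optimum (Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). Regular continuous distributions admit logarithmic regret (Lueker, 1998; Bray, 2025). Polynomial rates for irregular ones appear in Besbes, Kanoria and Kumar (2022) and Zhang (2026).

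**Borrowed ideas.** Spreading each error over the remaining periods is due to Jasin and Kumar (2012) and Jasin (2014). Cancelling acceptances to equalize probabilities is standard in contention resolution. Our fixed-point step resembles the stationary-distribution argument of Blum and Mansour (2007). Cube-root and logarithmic trade-offs between buffers and rate control are known for stationary queues (Berry and Gallager, 2002; Neely, 2007; Kim and Randhawa, 2018). Our results show that fairness forces such a trade-off on a finite-horizon problem.

## 2 Model, Performance Metric, and Algorithm

### 2.1 Problem Formulation

In period $t=1,\dots,T$, an order $\theta_t=(r_t,a_t)$ offers reward $r_t$ and requests the resource vector $a_t$. The policy irrevocably chooses $x_t\in\{0,1\}$. It must satisfy $\sum_t a_tx_t\le Tb$ almost surely.

**Assumption 1.** The orders are i.i.d. from a distribution $P$ on $[0,1]\times[0,1]^m$, and $b\in[\underline b,1]^m$ with $\underline b>0$.

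This is the only standing assumption. Unless stated otherwise, $C$ denotes a constant that depends only on $m$ and $\underline b$ and may change between occurrences.

Let $\mathcal H_t$ contain the orders, decisions and internal randomness up to period $t$. Later orders are independent of $\mathcal H_t$. A *rule* is a measurable map from orders to $[0,1]$. The rule in force in period $t$ is
$$y_t(\theta)=\mathbb P(x_t=1\mid\mathcal H_{t-1},\theta_t=\theta).$$

### 2.2 Performance Measure

A policy is **fair** if $\mathbb E\,y_t(\theta)$ does not depend on $t$, for $P$-almost every $\theta$. It is **strongly fair** if
$$\mathbb E[y_{t'}(\theta)\mid\mathcal H_{t-1}]=y_t(\theta)\qquad\text{for all }t'\ge t,$$
that is, if its rules form a martingale. A customer who sees the entire state of the system is then indifferent among all remaining positions.

For $u\ge0$ and prices $\lambda\ge0$, put $f_\lambda(\theta)=(r-\lambda^\top a)_+$ and
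$$V(u)=\max_y\{\mathbb E[ry]:\mathbb E[ay]\le u\}=\inf_{\lambda\ge0}\{\lambda^\top u+\mathbb Ef_\lambda\}.\tag{1}$$
Attainment and equality follow from weak-* compactness of the set of rules and the minimax theorem. The regret is
$$\mathrm{Reg}_T=TV(b)-\mathbb E\sum_t r_tx_t .$$

### 2.3 LP-based Fair Algorithms

We outline the two algorithms here. Section 4.4 and Appendix A3 specify them fully.

**Algorithm 1 (known distribution).**

1. Solve (1) at finitely many right-hand sides near $b$, and hold back a safety stock.
2. Maintain a target consumption rate, and spread each deviation from it over the remaining periods. Near the end, let the safety stock absorb the deviations instead.
3. Decide tentatively by a mixture of the LP solutions that has the target rate and whose weights form a martingale.
4. Cancel some tentative acceptances to account for the risk of a later stock-out.

**Algorithm 2 (samples).** Use rules learned from the samples to keep consumption near a linear schedule. Start the schedule at a uniformly random position.

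## 3 Results and Analysis

### 3.1 Main Results

The dual gap of a price vector $\lambda\ge0$ is
$$\Delta(\lambda)=\lambda^\top b+\mathbb Ef_\lambda-V(b)\ge0.$$
It is convex, continuous and at least $\lambda^\top b-1$, so it has a zero $\lambda^*$. Define the relative distance
$$d(\lambda,\mu)=\max_i\frac{|\lambda_i-\mu_i|}{\lambda_i+\mu_i}\qquad(0/0=0),$$
and let
$$H(\epsilon)=\frac1\epsilon+\sup_{\lambda\ne\mu}\frac{\operatorname{Var}(f_\lambda-f_\mu)}{d(\lambda,\mu)\,\big(\epsilon+\Delta(\lambda)+\Delta(\mu)\big)^2}.\tag{2}$$
Thus $H$ is large when two nearly optimal price vectors value the random order differently.

**Theorem 1.** If a fair policy has $\mathrm{Reg}_T\le\epsilon T$, then $H(\epsilon)\le96\,T+17/\epsilon$. This holds even if the policy knows $P$.

**Theorem 2.** Suppose $P$ is known.

(a) If $\epsilon\in(0,1]$ and $T\ge CH(\epsilon)\log(4/\epsilon)$, some strongly fair policy has $\mathrm{Reg}_T\le\epsilon T$.

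(b) If $H(\epsilon)\le A\epsilon^{-\gamma}$ on $(0,1]$ with $\gamma>1$, some strongly fair policy has $\mathrm{Reg}_T\le C_\gamma A^{1/\gamma}T^{1-1/\gamma}$. Here $C_\gamma$ depends only on $m,\underline b,\gamma$.

Let $T^*(\epsilon)$ be the least $T\ge1/\epsilon$ at which regret $\epsilon T$ is attainable. Under either notion of fairness, the two theorems give
$$\frac{H(\epsilon)}{113}\le T^*(\epsilon)\le CH(\epsilon)\log\frac4\epsilon .$$

Some prior information is necessary for exact fairness. Without it, $\mathbb Ey_1$ cannot depend on $P$, and then neither can $\mathbb Ey_t$. Take $a=1$, $b=1/2$, and rewards uniform on either $\{1,1/2\}$ or $\{1/2,1/4\}$. Reward $1/2$ should be rejected in the first case and accepted in the second, so one of the two regrets is linear. Samples remove this obstacle.

**Theorem 3.** There is a policy that is given only $T\ge2$, $b$ and $2T$ independent samples from $P$, and is fair for every $P$. It satisfies $\mathrm{Reg}_T\le C\epsilon T$ for every $\epsilon\in(0,1]$ with $T\ge CH(\epsilon)\log T$. Probabilities and expectations include the samples.

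We do not obtain strong fairness from samples. We also make no claim about running time, since Algorithm 1 uses conditional expectations over future histories.

### 3.2 Regret Rates

Let $R_T$ be the infimum of the regret over fair policies that know $P$. The next result also holds for strongly fair policies. Its constants may depend on the instance.

**Corollary 1.**

(a) For every $P$, $R_T=O(\sqrt T)$.

(b) Suppose the conditional density of $r$ given $a$ is uniformly bounded and $\mathbb Ea\not\le b$. Then $R_T=\Omega(T^{1/3})$. If also $\Delta(\lambda)=\Omega(\|\lambda-\lambda^*\|^2)$ near $\lambda^*$, then $R_T=\Theta(T^{1/3})$.

(c) Let $\kappa>1$ and $\lambda^*\neq0$. Suppose $\Delta(\lambda)=\Omega(\|\lambda-\lambda^*\|^\kappa)$ near $\lambda^*$, and $\Delta((1+\tau)\lambda^*)=O(\tau^\kappa)$ as $\tau\downarrow0$. Then $R_T=\Theta(T^{(\kappa-1)/(2\kappa-1)})$.

(d) Let $P$ have finite support. If $\operatorname{Var}(f_\lambda-f_\mu)>0$ for two zeros of $\Delta$, then $R_T=\Theta(\sqrt T)$. Otherwise $R_T=O(\log T)$. Moreover, $R_T=\Omega(\log T)$ if some type has $r>\lambda^{*\top}a$ and has $a_i>b_i$ for a resource with $\lambda_i^*>0$.

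For $a=1$, $b=1/2$ and reward density proportional to $|r-1/2|^{\kappa-2}$, part (c) produces every exponent in $(0,1/2)$. Part (d) shows that the logarithm in Theorem 2(a) cannot be removed. It also shows that exact fairness generally rules out bounded regret.

### 3.3 Exact Fairness at the Analytic Center

**Proposition 1.** Let $y^*$ be a rule with $\mathbb E[ay^*]\le b$, and let $\mathcal B$ be its set of tight resources. Suppose
$$\Sigma=\mathbb E[y^*(1-y^*)a_{\mathcal B}a_{\mathcal B}^\top]$$
is nonsingular, or $\mathcal B$ is empty. Then, for known $P$, some strongly fair policy satisfies
$$\mathbb Ey_t=(1-\delta_T)y^*\ \text{ for all }t,\qquad \mathbb E\sum_{t=1}^T\|y_t-y^*\|_\infty^2=O(\log T),$$
where $\delta_T=O(\log T/T)$ is a scalar.

For finite $P$ with a unique dual solution, the analytic center $y^*$ satisfies the hypothesis. It lies in the relative interior of the optimal face, so it is strictly complementary to $\lambda^*$ (Goldman and Tucker, 1956). If $\Sigma$ were singular, moving $\lambda^*$ slightly along a null vector would preserve complementary slackness and contradict uniqueness. Strong fairness, $O(\log T)$ cumulative unfairness and $O(\log T)$ regret therefore hold together.

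Dual uniqueness cannot be replaced here by Assumption 2 of Chen, Li and Ye, which asks only for positive prices on binding resources. With $a=1$, $b=1/2$ and rewards uniform on $\{1,1/2\}$, the optimal prices form the interval $[1/2,1]$. Yet even the hindsight optimum is $\Theta(\sqrt T)$ below the fluid value, as in Bumpensanti and Wang (2020).

## 4 Technical Analysis

The clinic example shows the mechanism. Suppose the policy varies its threshold by $w$ to correct demand fluctuations. Fairness makes it pay for this variation in every period, at total cost $Tw^2$. In the last $1/w^2$ periods, such variation cannot keep up with the noise, so about $1/w$ slots must be held back. Minimizing $Tw^2+1/w$ gives $T^{1/3}$.

### 4.1 Setup

Write $d=d(\lambda,\mu)$. Since $\lambda\ge\frac{1-d}{1+d}\mu$ and $f_\lambda=r-\min(r,\lambda^\top a)$, we have $f_\lambda-f_\mu\le2d$. By symmetry,
$$|f_\lambda-f_\mu|\le\min\{1,\ 2d,\ \|\lambda-\mu\|_1\}.\tag{3}$$
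Hence $1/\epsilon\le H(\epsilon)\le3/\epsilon^2$ on $(0,1]$. Also, $H(\epsilon)$ decreases and $\epsilon^2H(\epsilon)$ increases, so $H$ is continuous.

We will sometimes book more than the actual consumption. A *charge* for a decision $x$ is a random vector $c$ with $ax\le c\le3\cdot\mathbf 1$. Its loss at prices $\lambda$ is
$$g_\lambda=f_\lambda(\theta)-rx+\lambda^\top c\ge0 .$$
If $\mathbb Ec=b+z$, then
$$\mathbb E[rx]=V(b)+\lambda^{*\top}z-\mathbb Eg_{\lambda^*},\qquad \mathbb Eg_\lambda=\mathbb Eg_{\lambda^*}+\Delta(\lambda)+(\lambda-\lambda^*)^\top z.\tag{4}$$

We use Freedman's (1975) inequality in the following form. Suppose a martingale starts at $0$, has increments bounded by $M$, and has total conditional variance at most $v$. Then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2v+2Mx))$.

The first lemma restores feasibility without disturbing fairness.

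**Lemma 1 (Thinning).** Let $\tilde x_t$ be tentative decisions, possibly infeasible, whose rules $\tilde y_t$ form a martingale. Let
$$G=\Big\{\sum_{t<T}a_t\tilde x_t\le Tb-\mathbf 1\Big\}.$$
There is a feasible, strongly fair policy with rules $y_t=\mathbb E[\tilde y_T1_G\mid\mathcal H_{t-1}]$. It loses at most $T\,\mathbb P(G^c)$ in expected reward relative to the tentative decisions.

*Proof.* We have $0\le y_t\le\tilde y_t$. Run the tentative process unchanged, and confirm a tentative acceptance with probability $y_t(\theta_t)/\tilde y_t(\theta_t)$ using an independent coin. The resulting rules are the $y_t$, which form a martingale.

If $\sum_{t'<t}a_{t'}\tilde x_{t'}\not\le Tb-\mathbf 1$, then $G$ is impossible and $y_t=0$. So every confirmed order fits. The expected loss in each period is $\mathbb E[1_{G^c}\int r\tilde y_T\,dP]\le\mathbb P(G^c)$. ∎

### 4.2 Decomposing the Regret: Proof of Theorem 1

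Let $B_t$ be the inventory before period $t$. Let $g_{\lambda,t}$ be the loss for the charge $a_tx_t$. Summing over periods gives
$$\mathrm{Reg}_T+T\Delta(\lambda)=\sum_{t=1}^T\mathbb Eg_{\lambda,t}+\lambda^\top\mathbb EB_{T+1}.\tag{5}$$
Under a fair policy, $\mathbb Eg_{\lambda,t}$ does not depend on $t$.

Fix $\lambda\neq\mu$ and put
$$F=f_\lambda-f_\mu,\quad v=\operatorname{Var}F,\quad \alpha=\epsilon+\Delta(\lambda)+\Delta(\mu),\quad s=\lceil dT\rceil,\quad S=\sum_{t>T-s}F(\theta_t).$$
On every sample path,
$$S+(\lambda-\mu)^\top B_{T-s+1}=\sum_{t>T-s}(g_{\lambda,t}-g_{\mu,t})+(\lambda-\mu)^\top B_{T+1}.$$
By fairness and the definition of $d$, the right side has expected absolute value at most
$$\frac sT\sum_{t=1}^T\mathbb E(g_{\lambda,t}+g_{\mu,t})+d\,(\lambda+\mu)^\top\mathbb EB_{T+1}\le2s\alpha .$$
The last step uses $d\le s/T$ and (5). The sum $S$ is independent of $B_{T-s+1}$, and $\mathbb E|S-\mathbb ES|\le2\,\mathbb E|S-x|$ for every constant $x$. Therefore
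$$\mathbb E|S-\mathbb ES|\le4s\alpha.\tag{6}$$

By (3), $|F-\mathbb EF|\le4d$. If $s=1$, then (6) gives $v\le16d\alpha$.

If $s\ge2$, then $s\le2dT$. For $Z=S-\mathbb ES$ we have $\mathbb EZ^4\le3s^2v^2+16d^2sv$. Hölder's inequality $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$ then yields
$$v^2\le48s\alpha^2v+256d^2\alpha^2,\qquad\text{so}\qquad v\le48s\alpha^2+16d\alpha .$$

In both cases $v/(d\alpha^2)\le96T+16/\epsilon$. Taking the supremum over $\lambda,\mu$ completes the proof. ∎

The bound survives approximate fairness. Suppose each order's acceptance probability, and also its rejection probability, varies over time by a factor of at most $\Gamma$. Then $\mathbb Eg_{\lambda,t}\le\Gamma\,\mathbb Eg_{\lambda,t'}$ for all $t,t'$, and the same proof gives $H(\epsilon)\le96\Gamma^2T+17\Gamma/\epsilon$.

### 4.3 The Stable Region

We next identify the changes of consumption rate that cost little. For $\eta\in(0,1]$, let
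$$\Lambda_\eta=\{\lambda\ge0:\Delta(\lambda)\le\eta\},\qquad Z_\eta=\{z:|(\lambda-\mu)^\top z|\le\eta\ \text{ for all }\lambda,\mu\in\Lambda_\eta\}.$$
The set $\Lambda_\eta$ is a convex body, and $Z_\eta$ is convex and symmetric. Put
$$\bar\lambda_i=\max_{\lambda\in\Lambda_\eta}\lambda_i\in(0,2/\underline b],\qquad \psi(z)=V(b)+\lambda^{*\top}z-V(b+z).$$

**Lemma 2.** The sets $Z_\eta$ increase with $\eta$. Every $z\in Z_\eta$ satisfies $-b\le z\le b$, $\psi(z)\le\eta$, and
$$|(\lambda-\lambda^*)^\top z|\le\max\{\eta,\Delta(\lambda)\}\qquad\text{for all }\lambda\ge0.\tag{7}$$

*Proof.* By convexity, $\Delta(\lambda^*+\tau(\lambda-\lambda^*))\le\tau\Delta(\lambda)$ for $\tau\in[0,1]$. Taking $\tau=\eta/\eta'$ shows that $Z_\eta\subseteq Z_{\eta'}$ for $\eta\le\eta'$. Taking $\tau=\eta/\max\{\eta,\Delta(\lambda)\}$ gives (7).

Raising $\lambda_i^*$ by $x$ raises $\Delta$ by at most $xb_i$. Letting $x\to\infty$ in (7) therefore gives $|z_i|\le b_i$. Finally, (1) and (7) give
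$$\psi(z)=\sup_{\lambda\ge0}\{(\lambda^*-\lambda)^\top z-\Delta(\lambda)\}\le\eta.\qquad∎$$

The region $Z_\eta$ may be very thin in some directions. The next lemma bounds the noise in each direction in proportion to the width available there. This is why no nondegeneracy assumption is needed.

**Lemma 3.** For each $\eta\in(0,1]$ there are a basis $q_1,\dots,q_m$ of $\mathbb R^m$, with coordinate functionals $\ell_k$, and widths $h_k\in[\eta/m^2,C]$ such that:

(i) $\pm mh_kq_k\in Z_\eta$.

(ii) $|\ell_k(z)|\le C\|z\|_\infty$ and $\bar\lambda_i|z_i|\le\sqrt m\max_k|\ell_k(z)|$ for all $z$.

(iii) If a charge satisfies $\mathbb Ec-b\in Z_\eta$ and $\mathbb Eg_{\lambda^*}\le5\eta$, then $\operatorname{Var}\ell_k(c)\le Ch_k\,\eta H(\eta)$.

The proof is in Appendix A1.

### 4.4 Bound for Regret: Proof of Theorem 2

The algorithm works in stages. Each stage corrects errors within its own stable region, and the next stage takes over only if it fails. One stage suffices for part (a). Several stages remove the logarithm in part (b).

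**Parameters.** Fix $\epsilon\in(0,1]$, an integer $J\ge0$, a number $L\ge\log4$ and weights $\omega_0,\dots,\omega_J>0$ such that
$$2^J\epsilon\le1,\qquad e^{-L(J+1)}\le\epsilon,\qquad \sum_j\omega_j\le\tfrac12 .$$
Let $\eta_j=2^j\epsilon$, and let $q_{jk},\ell_{jk},h_{jk},\bar\lambda^j$ be the objects of Section 4.3 at level $\eta_j$. For a large constant $C_1$, set
$$K_j=\frac{C_1L\,\eta_jH(\eta_j)}{\omega_j},\qquad s_{jk}=\frac{K_j}{\omega_jh_{jk}},\qquad K=\sqrt m\sum_jK_j+\frac2{\underline b}.$$
Note that $K_j\ge C_1L$. We show that regret $7\epsilon T$ is attainable whenever
$$\epsilon T\ge2mK.\tag{8}$$

**Step 1: the target rate.** We define the target $b+z_t$ as a function of arbitrary past charges $c_1,\dots,c_{t-1}\in[0,3]^m$. Start from $z_{1,i}=-K/(T\bar\lambda^0_i)$. By (8), $2z_1\in Z_\epsilon$ and $\lambda^{*\top}z_1\ge-\epsilon/2$.

Period 1 belongs to stage $0$. In a period $t<T$ of stage $j\le J$, call direction $k$ *active* if $T-t\ge s_{jk}$. Set
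$$\xi_t=c_t-b-z_t,\qquad \Pi_t\xi=\sum_{k\text{ active}}\ell_{jk}(\xi)q_{jk},\qquad z_{t+1}=z_t-\frac{\Pi_t\xi_t}{T-t}.\tag{9}$$

Each stage has counters $X_k,Y_k$, initially zero. If $k$ is active, add $\ell_{jk}(\xi_t)s_{jk}/(T-t)$ to $X_k$. Otherwise add $\ell_{jk}(\xi_t)$ to $Y_k$. If some counter now exceeds $K_j/2$ in absolute value, the stage *fails*, and stage $j+1$ begins in the next period. In stage $J+1$ we take $\Pi_t=0$.

We claim that $z_t\in Z_{\eta_j}$ throughout stage $j\le J$. While this holds, Lemmas 2 and 3(ii) bound the counter increments by $C\le K_j/2$. So no counter exceeds $K_j$ in absolute value, even at failure. The displacement of $z$ during the stage is
$$-\sum_k\frac{X_k}{s_{jk}}q_{jk}=\omega_j\sum_{k,\pm}\frac{1\mp X_k/K_j}{2m}\,(\pm mh_{jk}q_{jk}).$$
Hence the updated target is a convex combination of the *base points* $2z_1$, $\pm mh_{ik}q_{ik}$ for $i\le j$, and $0$. It puts weight $1/2$ on $2z_1$, total weight $\omega_i$ on the points of stage $i$, and the rest on $0$. All these points lie in $Z_{\eta_j}$, which proves the claim by induction.

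Let $w_T$ be this vector of weights for $z_T$. Let $j^*$ be the last stage entered, capped at $J$. Summing over base points $u$,
$$\sum_uw_T(u)\,u=z_T,\qquad \sum_uw_T(u)\psi(u)\le\eta_{j^*}.\tag{10}$$

**Step 2: martingale rules.** For each base point $u$, let $y^u$ attain $V(b+u)$, and put $p^u=b+u-\mathbb E[ay^u]\in[0,2]^m$. *Using* $u$ means accepting tentatively with probability $y^u(\theta)$ and booking the charge $c=a\tilde x+p^u$. Let $\nu_u$ be the law of this charge. Its mean is $b+u$, and $\mathbb Eg_{\lambda^*}=\psi(u)$ by (4).

In period $t$ we use a base point drawn from weights $w_t(c_1,\dots,c_{t-1})$. We want $w_t$ to be the conditional mean of $w_{t+1}$, but that mean itself depends on $w_t$. We resolve this backward in time. Given the function $w_{t+1}$, define the stochastic matrix
$$M(u,u')=\int w_{t+1}(c_1,\dots,c_{t-1},c)(u')\,\nu_u(dc).$$
Let $w_t$ be a stationary distribution of $M$. The Cesàro limit from the uniform distribution is a measurable choice.

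The equation $w_t=w_tM$ says that $\mathbb E[w_{t+1}\mid\mathcal H_{t-1}]=w_t$. So the tentative rules $\tilde y_t=\sum_uw_t(u)y^u$ form a martingale.

These rules have the intended rate. Put $\bar z_t=\sum_uw_t(u)u$, so that $\bar z_T=z_T$. If $\bar z_{t+1}=z_{t+1}$ for all charge sequences, then taking conditional means in (9) gives
$$\bar z_t=z_t-\frac{\Pi_t(\bar z_t-z_t)}{T-t}.$$
Since $\Pi_t$ is a projection, $I+\Pi_t/(T-t)$ is invertible, and $\bar z_t=z_t$. Thus $\mathbb E[\xi_t\mid\mathcal H_{t-1}]=0$ for every $t$.

**Step 3: stages rarely fail.** We show by downward induction on $j$ that stage $j$ fails with probability at most $e^{-L}$, given any history at its start.

Assume this for all later stages. In any period of stage $j$, (10) and the martingale property give
$$\mathbb E[g_{\lambda^*,t}\mid\mathcal H_{t-1}]=\sum_uw_t(u)\psi(u)\le\mathbb E[\eta_{j^*}\mid\mathcal H_{t-1}]\le\eta_j\Big(1+\sum_{i\ge1}2^i4^{1-i}\Big)=5\eta_j.\tag{11}$$
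So Lemma 3(iii) applies conditionally in each such period.

Direction $k$ is inactive for at most $s_{jk}$ periods, and $\sum_{n\ge s_{jk}}(s_{jk}/n)^2\le2s_{jk}$. Each counter, stopped at the end of the stage, is therefore a martingale with increments at most $C$ and total conditional variance at most
$$2s_{jk}\cdot Ch_{jk}\eta_jH(\eta_j)=\frac{2CK_j^2}{C_1L}.$$
Freedman's inequality and $K_j\ge C_1L$ bound the failure probability by $4m\exp(-C_1L/C)$. This is at most $e^{-L}$ for large $C_1$, which completes the induction. In particular, stage $J$ is reached and fails with probability at most $\epsilon$.

**Step 4: the budget.** The safety stock is
$$U_t=Tb-\sum_{t'<t}c_{t'}-(T-t+1)(b+z_t).$$
It starts at $U_{1,i}=K/\bar\lambda_i^0$, and (9) gives $U_{t+1}-U_t=-(I-\Pi_t)\xi_t$. Its total change in stage $j$ is $-\sum_kY_kq_{jk}$. By Lemma 3(ii) and $\bar\lambda^j\ge\bar\lambda^0$, coordinate $i$ of this change is at most $\sqrt mK_j/\bar\lambda_i^0$ in absolute value.

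Unless stage $J$ fails, we obtain $U_{T,i}\ge2/(\underline b\bar\lambda_i^0)\ge1$. Since $b+z_T\ge0$, the event $G$ of Lemma 1 then holds. So $\mathbb P(G^c)\le\epsilon$.

**Step 5: the reward.** The tentative rules have the same mean in every period. By (4) and (11) at $t=1$, each period earns at least $V(b)-\epsilon/2-5\epsilon$ in expectation. Lemma 1 now gives a strongly fair policy with regret at most $7\epsilon T$.

For (a), take $J=0$, $\omega_0=1/2$ and $L=\log(4/\epsilon)$. Then (8) follows from $T\ge CH(\epsilon)\log(4/\epsilon)$. Replace $\epsilon$ by $\epsilon/7$ and use $H(\epsilon/7)\le49H(\epsilon)$.

For (b), take $J=\lfloor\log_2(1/\epsilon)\rfloor$, $\omega_j=1/(4(j+1)^2)$ and $L=\log4$. Then
$$2mK\le CA\epsilon^{1-\gamma}\sum_{j\ge0}(j+1)^22^{-j(\gamma-1)}=C'_\gamma A\epsilon^{1-\gamma}.$$
So (8) holds with $\epsilon=(C'_\gamma A/T)^{1/\gamma}$. If this value exceeds $1$, rejecting every order already meets the bound. ∎

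### 4.5 Bound for Cumulative Unfairness: Proof of Proposition 1

Constants here may depend on $P$, $b$ and $y^*$, and we may take $T$ large. Let $s_0=\lceil C\log T\rceil$ and $\delta=s_0/(\underline bT)$. Use the tentative rules
$$\tilde y_t=y^*\big[1-\delta+(1-y^*)\,a_{\mathcal B}^\top\Sigma^{-1}z_t\big],\qquad z_1=0 .$$
Their consumption rate on $\mathcal B$ is $(1-\delta)b_{\mathcal B}+z_t$.

Choose a constant $\rho>0$ so that $\|z_t\|_\infty\le2\rho$ has two consequences. First, $|a_{\mathcal B}^\top\Sigma^{-1}z_t|\le1/2$, which makes $\tilde y_t$ a rule. Second, every other resource is consumed at a rate below its budget by a fixed margin.

While $t\le T-s_0$ and $\|z_t\|_\infty\le\rho$, update
$$z_{t+1}=z_t-\frac{a_{\mathcal B,t}\tilde x_t-(1-\delta)b_{\mathcal B}-z_t}{T-t}.$$
Afterwards keep $z_t$ fixed. Then $z_t$ and $\tilde y_t$ are martingales, $\|z_t\|_\infty\le2\rho$, and $\mathbb E\|z_t\|^2=O(1/(T-t+1))$.

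By Freedman's inequality, with probability $1-O(T^{-2})$ the norm of $z_t$ never exceeds $\rho$ and each resource outside $\mathcal B$ retains at least one unit. In that case the update telescopes as in Step 4. The first $T-s_0$ periods then use at most $(1-\delta)Tb_i\le Tb_i-s_0$ of each resource $i\in\mathcal B$. Hence $\mathbb P(G^c)=O(T^{-2})$.

Apply Lemma 1. Since $\tilde y_T\le\frac32y^*$, the deterministic rule $y_1$ lies between $(1-2\delta)y^*$ and $y^*$. Cancel further acceptances so that every $y_t$ is multiplied by the fixed function $(1-2\delta)y^*/y_1$, taken to be $1$ where $y^*=0$. This preserves strong fairness and gives the mean rule $(1-2\delta)y^*$. Finally,
$$\|y_t-y^*\|_\infty\le O(\delta+\|z_t\|)+\mathbb P(G^c\mid\mathcal H_{t-1}).$$
Squaring, taking expectations and summing over $t$ gives $O(\log T)$. ∎

## Appendix: Remaining Proofs

### A1 Proof of Lemma 3

Let $N=\operatorname{diag}(\bar\lambda)$. The set $D=N^{-1}(\Lambda_\eta-\Lambda_\eta)$ is a symmetric convex body in $[-1,1]^m$. By John's (1948) theorem, some centered ellipsoid $E$ satisfies $E\subseteq D\subseteq\sqrt mE$. Let $e_k$ be its orthonormal axes and $\rho_k\le\sqrt m$ its semi-axis lengths. Define
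$$q_k=N^{-1}e_k,\qquad \ell_k(z)=e_k^\top Nz,\qquad h_k=\frac{\eta}{m^{3/2}\rho_k}\ge\frac\eta{m^2}.$$

For $\lambda,\mu\in\Lambda_\eta$ we have $|(\lambda-\mu)^\top q_k|\le\sqrt m\rho_k$, which gives (i). The identity $\sum_k\ell_k(z)^2=\|Nz\|_2^2$ gives (ii). Together with Lemma 2, these imply $mh_k=\ell_k(mh_kq_k)\le C$.

For (iii), write $\rho_kNe_k$ as a difference of two points of $\Lambda_\eta$. The average of the $m$ coordinate maximizers over $\Lambda_\eta$ is a point $\lambda^\circ\in\Lambda_\eta$ with $\lambda^\circ\ge\bar\lambda/m$. Average each of the two points with $\lambda^\circ$. This gives $\lambda,\mu\in\Lambda_\eta$ with
$$\lambda-\mu=\tfrac12\rho_kNe_k,\qquad d(\lambda,\mu)\le\tfrac12m\rho_k .$$
By the definition of the losses,
$$\tfrac12\rho_k\ell_k(c)=(g_\lambda-g_\mu)-(f_\lambda-f_\mu).$$
Hence $|g_\lambda-g_\mu|\le C\rho_k$, by (3) and (ii). Both losses are nonnegative, and by (4) each has mean at most $7\eta$. So $\mathbb E(g_\lambda-g_\mu)^2\le C\rho_k\eta$.

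By (2), $\operatorname{Var}(f_\lambda-f_\mu)\le C\rho_k\eta^2H(\eta)$. Since $\eta H(\eta)\ge1$, we conclude that
$$\operatorname{Var}\ell_k(c)\le C\eta^2H(\eta)/\rho_k\le Ch_k\eta H(\eta).\qquad∎$$

### A2 Proof of Corollary 1

Part (a) follows from $H(\epsilon)\le3/\epsilon^2$ and Theorem 2(b). Below, $\alpha=\epsilon+\Delta(\lambda)+\Delta(\mu)$.

**Upper bounds in (b) and (c).** Take $\kappa=2$ in (b). By convexity, the growth condition extends to the compact set $\Lambda_1$. For pairs in $\Lambda_1$, (3) gives
$$\operatorname{Var}(f_\lambda-f_\mu)/d\le2\|\lambda-\mu\|_1=O(\alpha^{1/\kappa}).$$
Other pairs contribute at most $2$ to the supremum in (2). So $H(\epsilon)=O(\epsilon^{-\gamma})$ with $\gamma=2-1/\kappa$, and Theorem 2(b) applies.

**Lower bounds in (b) and (c).** In (b), $r>0$ almost surely and accepting everyone is infeasible. So $\Delta(0)>0$ and $\lambda^*\ne0$. The function $\tau\mapsto\Delta((1+\tau)\lambda^*)$ has a Lipschitz derivative and an interior minimum at $0$, so it is $O(\tau^2)$. In (c), $\Delta(0)>0$ follows from the growth condition.

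In both cases, as $\tau\downarrow0$,
$$\frac{f_{\lambda^*}-f_{(1+\tau)\lambda^*}}{\tau}\to W=\lambda^{*\top}a\,1\{r>\lambda^{*\top}a\}$$
boundedly. Since $\Delta((1+\tau)\lambda^*)=o(\tau)$, we have $\mathbb EW=\lambda^{*\top}b>0$. If $W$ were constant, then $r>\lambda^{*\top}a=\lambda^{*\top}b$ almost surely, which would give $\Delta(0)=0$. Hence $\operatorname{Var}W>0$.

Use the pair $\lambda^*,(1+\tau)\lambda^*$ in (2), with $\tau=\epsilon^{1/\kappa}$. Here $d\le\tau$, so $H(\epsilon)=\Omega(\epsilon^{-\gamma})$. Theorem 1 then excludes regret $\epsilon T$ when $\epsilon$ is a small multiple of $T^{-1/\gamma}$ and $T$ is large.

**Part (d).** In the first case $H(\epsilon)=\Omega(\epsilon^{-2})$, and Theorem 1 gives $\Omega(\sqrt T)$.

In the second case, $\Delta$ is polyhedral, so the distance from $\lambda$ to its zero set is $O(\Delta(\lambda))$ (Hoffman, 1952). The standard deviation of $f_\lambda-f_\mu$ is therefore $O(\alpha)$. It is also at most $2d$. Thus $H(\epsilon)=O(1/\epsilon)$, and Theorem 2(a) gives $O(\log T)$.

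For the last claim, let the given type have probability $p$, and consider a fair policy with regret $R$. By (5) at $\lambda^*$, this type arrives and is rejected with probability $O(R/T)$ in each period, and $\mathbb EB_{i,T+1}=O(R)$. Expected consumption is the same in every period, so $\mathbb EB_{i,T-s+1}\le sb_i+O(R)$.

With probability $p^s$, independently of this inventory, the last $s$ orders all have the given type. At least $s-B_{i,T-s+1}/a_i$ of them are then rejected. Hence
$$p^s\big(s(1-b_i/a_i)-O(R)\big)\le O(sR/T).$$
Taking $s=\lfloor\log T/(2\log(2/p))\rfloor$ makes $p^{-s}\le\sqrt T$ and gives $R=\Omega(\log T)$. ∎

### A3 Proof of Theorem 3

Hats refer to the empirical distribution $\hat P$ of the first $T$ samples, and $\hat\lambda$ is a zero of $\hat\Delta$. Put $\tau=(\log T)/T$. We choose a large constant $C_2$, then a small constant $\delta_0$, then a smaller constant $\delta_1$.

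**Learning the rules.** Let $\eta$ be the least number in $(0,1]$ with $\tau\hat H(\eta)\le\delta_0$. If there is none, reject everyone. Otherwise $\tau\le\delta_0\eta$. Apply Lemma 3 to $(\hat P,\eta)$ and set
$$K=C_2\eta\hat H(\eta)\log T,\qquad z_{0,i}=-\frac{4\sqrt mK}{T\bar\lambda_i}.$$
For small $\delta_0$ we have $16m^{3/2}K/T\le\eta$, so $4z_0\in\hat Z_\eta$. The $2m$ base points $u=z_0\pm mh_kq_k/4$ then lie in $\frac12\hat Z_\eta$. In particular, $b+u\ge b/2$.

Let $y_\lambda=1/(1+e^{-T(r-\lambda^\top a)})$. For each base point, let $\lambda^u\ge0$ minimize
$$\lambda^\top(b+u)+T^{-1}\,\hat{\mathbb E}\log\big(1+e^{T(r-\lambda^\top a)}\big).$$
Comparison with $\lambda=0$ gives $b^\top\lambda^u\le4$. Put $y^u=y_{\lambda^u}$ and $p^u=b+u-\hat{\mathbb E}[ay^u]$.

Optimality gives $p^u\ge0$ and $(\lambda^u)^\top p^u=0$. Since $(r-\lambda^\top a)y_\lambda\ge f_\lambda-1/T$, it follows that $\hat{\mathbb E}[ry^u]\ge\hat V(b+u)-1/T$. By (4) and Lemmas 2 and 3, the charge $c=ax+p^u$ of this rule satisfies
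$$\hat{\mathbb E}c=b+u,\qquad \hat{\mathbb E}g_{\hat\lambda}\le2\eta,\qquad \widehat{\operatorname{Var}}\,\ell_k(c)\le Ch_k\eta\hat H(\eta).\tag{12}$$

**The policy.** A *run* lasts up to $T$ periods and tracks $Q_t=\sum_{t'\le t}(c_{t'}-b-z_0)$. In period $t$ it draws $k$ uniformly and uses the base point
$$z_0-\operatorname{sgn}(\ell_k(Q_{t-1}))\,mh_kq_k/4,\qquad \operatorname{sgn}(0)=1 .$$
Once some $|\ell_k(Q_t)|$ exceeds $K/2$, the run halts and rejects all further orders.

Draw $\sigma$ uniformly from $\{0,\dots,T-1\}$. Feed one run with $\sigma$ unused samples, followed by the first $T-\sigma$ customers. Feed a fresh run with the last $\sigma$ customers.

**Fairness and feasibility.** Condition on $\hat P$. Each customer occupies a uniformly distributed position in a run whose earlier inputs are i.i.d. from $P$. So the policy is fair, and its expected reward equals that of one full run.

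Up to and including the halt, $|\ell_k(Q_t)|\le K$. By Lemma 3(ii), any $n$ consecutive periods of a run consume at most $n(b_i+z_{0,i})+2\sqrt mK/\bar\lambda_i$ of resource $i$. The customers occupy two such windows of total length $T$, so they consume at most $Tb_i$.

**Sampling error.** Let $\lambda,\mu\ge0$ range over $b^\top\lambda,\,b^\top\mu\le4$, and let $\|\beta\|\le C$. Consider the bounded functions
$$\frac{f_\lambda-f_\mu}{\max\{d(\lambda,\mu),1/T\}},\qquad (\beta^\top a)y_\lambda,\qquad (\beta^\top a)^2y_\lambda(1-y_\lambda),\qquad f_{\lambda^*}-(r-\lambda^{*\top}a)y_\lambda .$$
Treat the reciprocal of the first denominator as an extra parameter in $[1,T]$. These functions then have $O(m)$ parameters, with ranges and Lipschitz constants polynomial in $T$. So the class has a $T^{-2}$-net in the supremum norm of size at most $T^C$.

Apply Bernstein's inequality to $\phi$ and $(\phi-\mathbb E\phi)^2$ for each $\phi$ in the net. With probability at least $1-1/T$, every $\phi$ in the class satisfies
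$$|\hat{\mathbb E}\phi-\mathbb E\phi|\le C\big(\sqrt\tau\,\mathrm{sd}(\phi)+\tau\big),\qquad |\widehat{\mathrm{sd}}(\phi)-\mathrm{sd}(\phi)|\le C\sqrt\tau,\tag{13}$$
where $\mathrm{sd}$ denotes standard deviation. In particular, $\mathbb E\phi\le2\hat{\mathbb E}\phi+C\tau$ when $\phi\ge0$.

Failure of (13) adds at most $1$ to the regret, so fix a sample that satisfies it. Also fix any $\epsilon\in(0,1]$ with $\tau H(\epsilon)\le\delta_1$. Then $\tau\le\delta_1\epsilon$ and $\epsilon T\ge1$.

**The level $\eta$ is at most $\epsilon$.** By (2), $\mathrm{sd}(f_\lambda-f_{\lambda^*})\le\sqrt{H(\epsilon)}\,(\epsilon+\Delta(\lambda))$. For $b^\top\lambda\le4$, (13) therefore gives
$$\hat\Delta(\lambda)-\hat\Delta(\lambda^*)\ge\tfrac12(\Delta(\lambda)-\epsilon).$$
It follows that $\hat\Delta(\lambda^*)\le\epsilon/2$ and $\Delta(\lambda)\le\epsilon+2\hat\Delta(\lambda)$.

We now bound the ratios in the definition of $\hat H(\epsilon)$.

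- A pair outside the range $b^\top\lambda,\,b^\top\mu\le4$ contributes at most $2$.
- A pair with $d<1/T$ contributes at most $4d/\epsilon^2\le4/\epsilon$.
- For any other pair, (13) gives $\widehat{\operatorname{Var}}(f_\lambda-f_\mu)\le2\operatorname{Var}(f_\lambda-f_\mu)+Cd^2\tau$. It contributes at most $18H(\epsilon)+C\tau/\epsilon^2$.

So $\hat H(\epsilon)\le CH(\epsilon)$. For small $\delta_1$, the level $\eta$ exists and $\eta\le\epsilon$.

**A run rarely halts.** For each base point, (12), (13) and $\eta\le m^2h_k$ give
$$|\ell_k(\mathbb Ec-b-u)|\le C\big(\sqrt{\delta_0h_k\eta}+\delta_0\eta\big)\le h_k/8$$
and
$$\operatorname{Var}\ell_k(c)=\operatorname{Var}(\ell_k(a)y^u)+\mathbb E[\ell_k(a)^2y^u(1-y^u)]\le Ch_k\eta\hat H(\eta).$$
So $\ell_k(Q_t)$ drifts toward zero by at least $h_k/8$ per period. Its increments are bounded by $C$. Since $h_k\le C$, their conditional second moments are at most $Ch_k\eta\hat H(\eta)$.

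Take $\zeta=1/(C\eta\hat H(\eta))$ with $C$ large. By $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\zeta\ell_k(Q_t))$ is a supermartingale while $\ell_k(Q_t)>0$. A positive excursion starts below $C\le K/4$. It therefore reaches $K/2$ with probability at most $e^{-\zeta K/4}=T^{-C_2/(4C)}$.

Negative excursions are handled in the same way. A union bound over directions, signs and starting times shows that the run halts with probability at most $1/T$.

**The reward.** Apply (4) and (7) to $\hat P$, together with (12). Each base rule satisfies
$$\hat{\mathbb E}g_{\lambda^*}\le2\eta+\hat\Delta(\lambda^*)+\max\{\eta,\hat\Delta(\lambda^*)\}\le4\epsilon .$$
Given $\theta$, the mean of $g_{\lambda^*}$ is a nonnegative member of our class plus the nonnegative constant $\lambda^{*\top}p^u$. So (13) gives $\mathbb Eg_{\lambda^*}\le C\epsilon$.

Consider a run that ignores the halt, and put $z=z_0+Q_T/T$. By (4), its expected reward is at least $T\big(V(b)+\mathbb E[\lambda^{*\top}z]-C\epsilon\big)$.

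If no halt is triggered, then $\bar\lambda_i|z_i|\le5\sqrt mK/T\le\eta/m$. Hence $z\in\hat Z_\eta$ and $|\hat\lambda^\top z|\le\eta$, and (7) gives $|\lambda^{*\top}z|\le2\epsilon$. Otherwise $|\lambda^{*\top}z|\le C$, and this case has probability at most $1/T$.

Enforcing the halt costs at most $1$ more in expectation. The regret is therefore at most $C\epsilon T+C$, which proves the theorem because $\epsilon T\ge1$. ∎
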